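\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib,algorithm}
\newcommand{\real}{\mathbb R}
\def\E{\mathrm{E}}
\def\Eu{\mathrm{E}_{\mathrm u}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Prob{\mathrm{P}}
\def\X{\bm{X}}
\def\Z{\bm{Z}}
\def\W{\bm{W}}
\def\bbeta{\bm{\beta}}
\def\bgamma{\bm{\gamma}}
\def\bDelta{\bm{\Delta}}
\def\A{\mathcal{A}}
\def\I{\mathcal{I}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{\bf The Statistical Query Cost of Reluctant Interaction Screening in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reluctant interaction screening fits $p$ main effects once and then scans the pairwise interactions at a cost quadratic in $p$. The guarantee of Lu and Yu covers pure interactions of strength $n^{-\kappa}$ when the main effects fit has error $n^{-\rho}$ with $\kappa<\rho$. We determine, in the statistical query model, what it costs to go further. We consider binary features with joint density within a constant factor of uniform, a main effects fit with lasso-type errors, and exponential families satisfying a growth condition, including the Gaussian, logistic and Poisson. We take $\kappa,\rho<1/2$, $\kappa/\rho$ not an integer, and $p$ superpolynomial in $n$ with $\log p=n^{o(1)}$. Given polynomially many unlabeled observations, the least cost of screening is $p^{2+r+o(1)}$. Here $r=\lfloor\kappa/\rho\rfloor$ for every non-Gaussian family, and $r=\min\{1,\lfloor\kappa/\rho\rfloor\}$ for the Gaussian linear model. Thus $\kappa=\rho$ is the limit of quadratic cost, and the linear model is the only one whose cost exponent is bounded. The number of unlabeled observations needed has the sharp exponent $2\kappa+r(1-4\rho)$, below which no polynomial cost suffices. In logistic regression, the lower bounds hold even when the model has a single true interaction.
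\end{abstract}

\noindent\textbf{\small Keywords:} {\small interaction screening, generalized linear models, statistical queries, computational lower bounds}

\section{Introduction}

A regression with $p$ main effects has about $p^2/2$ pairwise interactions, and in large problems even one look at each is expensive. Reluctant interaction modeling \citep{ybt,luyu} is designed around this budget. Its algorithm, \texttt{sprinter}, fits the main effects once, freezes the fit, and scores each interaction through a one-dimensional problem. Refitting all main effects with each candidate would instead cost at least order $p^3$. For generalized linear models (GLMs), \citet{luyu} show that the two population scores vanish together. They also give a screening guarantee for pure interactions of strength $n^{-\kappa}$, provided that the frozen fit has error $n^{-\rho}$ with $\kappa<\rho$. Sampling noise alone would permit any $\kappa<1/2$.

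Three lines of work bear on this gap:
\begin{itemize}
\item Screening and fast search. Marginal and conditional screening in GLMs are studied by \citet{fansong} and \citet{barut}. \citet{valiant} and \citet{xyz} accelerate the search for products that are correlated with a given response.
\item Bias correction. For one coefficient, debiasing replaces the error of a pilot fit by a second-order term \citep{zhang,vdg,liangtan}. Its limits, and the benefit of knowing the design, are studied by \citet{caiguo} and \citet{jm}. Higher-order corrections are developed by \citet{robins} and \citet{chang}.
\item Statistical query lower bounds. These apply to algorithms that use the data through averages \citep{kearns,feldman}. They are known for parities \citep{blum}, hidden directions with matched moments \citep{dks}, and sparse functions of independent features \citep{joshi}.
\end{itemize}
To our knowledge, this literature leaves two questions open.
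\begin{enumerate}
\item Can a procedure with roughly the cost of \texttt{sprinter} screen beyond $\kappa=\rho$? Correcting each candidate separately is expensive, but one might hope to share the work among candidates.
\item Is reluctant screening inherently harder in a GLM than in a linear model?
\end{enumerate}

In this paper we answer both questions in the statistical query model. We work with binary features whose density is within a constant factor of uniform, a main effects fit with lasso-type errors, and families satisfying a growth condition. We take $\kappa,\rho<1/2$ with $\kappa/\rho$ not an integer, $p\ge n$ and $\log p=n^{o(1)}$. Let $r=\lfloor\kappa/\rho\rfloor$, capped at $1$ for the Gaussian family. Our contributions are organized as follows.
\begin{enumerate}
\item Section \ref{sec:form} formulates the problem. A procedure receives the main effects fit for free, and may also use $n^\nu$ unlabeled observations, where $\nu\ge1$.
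\item Section \ref{sec:alg} gives an algorithm with $O(p^{r+2})$ queries. If $\nu>2\kappa+r(1-4\rho)$, it retains all pure interactions in a list of size $O(n^{2\kappa})$.
\item Section \ref{sec:theory} contains the main result. With cost at most $p^{r+2}$, no procedure does asymptotically better in the worst case than a random list. If $\nu<2\kappa+r(1-4\rho)$, the same is true at every polynomial cost.
\end{enumerate}
So the first step past $\kappa=\rho$ already has the cubic cost that reluctant screening was designed to avoid. Outside the linear model, each further multiple of $\rho$ costs another factor of $p$.

\section{Our formulation}\label{sec:form}
Let $\X=(1,X_1,\ldots,X_p)$ with $X_a\in\{-1,1\}$, and put $\chi_A=\prod_{a\in A}X_a$ for $A\subseteq[p]$. We count the intercept among the main effects. Squares are then redundant, and the candidates are the $q=\binom p2$ products $Z_j=\chi_j$, indexed by pairs $j\subseteq[p]$. Given $\X$, the response has density $\exp\{y\theta^*-b(\theta^*)\}$ with respect to a fixed measure, where
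\begin{equation}\label{eq:model}
\theta^*=\X^T\bbeta^*+\Z^T\bgamma^*.
\end{equation}

\begin{condition}\label{c:family}
The cumulant function $b$ is finite on $\real$ and $b''>0$. For every $k\ge1$ there is a constant $C_k$ with $|b^{(k)}(x)|\le C_ke^{C_k|x|}$ for all $x$.
\end{condition}
This covers linear, logistic and Poisson regression.

\subsection{Pure interactions and the main effects fit}
Let $\bbeta^M$ minimize $\E[b(\X^T\bbeta)-Y\X^T\bbeta]$. Following \citet{luyu}, the target is the set of pure interactions
\begin{equation}\label{eq:pure}
\A(\kappa)=\{j:|\psi_j|\ge n^{-\kappa}\},\qquad
\psi_j=\E\big[Z_j\{Y-b'(\X^T\bbeta^M)\}\big].
\end{equation}
By the score equations for $\bbeta^M$, $\psi_j$ equals their $\Cov_L(Y,Z_j|\X)$. Fix a constant $B>2+\sup_{|x|\le1}\{b''(x)+b'(x)^2\}$.

\begin{condition}\label{c:design}
The density $f$ of $(X_1,\ldots,X_p)$ with respect to the uniform distribution satisfies $B^{-1}\le f\le B$. Moreover $\E Y^2\le B$, and $\bbeta^M$ exists with $\|\bbeta^M\|_2\le B$.
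\end{condition}

As in \citet{luyu}, the method that produces the main effects fit $\hat\bbeta$ is left unspecified.

\begin{condition}\label{c:fit}
The error $\bDelta=\bbeta^M-\hat\bbeta$ satisfies $\|\bDelta\|_2\le n^{-\rho}$ and $\|\bDelta\|_1\le n^{1/2-2\rho}$.
\end{condition}
Up to logarithmic factors, these are the usual rates of the lasso for a target with $n^{1-2\rho}$ nonzero entries \citep{negahban}. An \emph{instance} is a distribution of the form \eqref{eq:model}, together with a vector $\hat\bbeta$, satisfying Conditions \ref{c:design} and \ref{c:fit}.

\subsection{The cost of a screening procedure}
A procedure receives $\hat\bbeta$ and submits \emph{queries}, which are functions $\phi(\X,Y)$ with values in $[0,1]$. A labeled query has size $t=n$. A query that does not depend on $Y$ may instead be unlabeled, with size $t=N$. An \emph{oracle} answers with any number within
\begin{equation}\label{eq:tol}
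\max\big\{1/t,\ \sqrt{\Var(\phi)/t}\big\}
\end{equation}
of $\E\phi$. This is the accuracy of an average of $t$ observations. The procedure may be adaptive and randomized, and it ends by returning a list $\hat\I$ of pairs. Its \emph{cost} is the sum of the sizes of its queries; all other computation is free. A bound on the cost is understood to hold whatever the answers are.

The tolerance \eqref{eq:tol} is no larger than that of the $\mathrm{VSTAT}(t)$ oracle of \citet{feldman}, so our lower bounds also hold for that oracle. Marginal and conditional likelihood screening, Steps 2 and 3 of \texttt{sprinter}, and gradient methods for the all pairs lasso use the data through averages of this kind.

\begin{condition}\label{c:scale}
The numbers $\kappa,\rho\in(0,1/2)$ and $\nu\ge1$ are fixed, and $\kappa/\rho$ is not an integer. As $n\to\infty$, we have $N=\lceil n^\nu\rceil$, $p\ge n$ and $\log p=n^{o(1)}$.
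\end{condition}
The case $\nu=1$ is the usual setting with no additional unlabeled data. Below, $c$ and $C$ denote positive constants that do not depend on $n$, $p$, the instance or the query.

\subsection{How the linear model differs}
Write $\hat\theta=\X^T\hat\bbeta$. For any fixed $r\ge0$, Taylor's theorem and Lemma \ref{lem:mom} give
\begin{equation}\label{eq:taylor}
\psi_j=\E\big[Z_j\{Y-b'(\hat\theta)\}\big]-\sum_{k=1}^r\frac1{k!}\E\big[Z_j\,b^{(k+1)}(\hat\theta)(\X^T\bDelta)^k\big]+O(n^{-(r+1)\rho}).
\end{equation}
The first term is the score at the frozen fit. The $k$th correction has size up to $n^{-k\rho}$ and involves joint moments of $k+2$ features. In the linear model $b'''=0$, so there is only one correction. Accordingly, from now on we set
\begin{equation}\label{eq:r}
r=\begin{cases}\min\{1,\lfloor\kappa/\rho\rfloor\}&\text{for the Gaussian family},\\ \lfloor\kappa/\rho\rfloor&\text{for every other family},\end{cases}
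\qquad \nu^*=2\kappa+r(1-4\rho).
\end{equation}

\section{A higher-order screening algorithm}\label{sec:alg}
The corrections in \eqref{eq:taylor} depend on the unknown $\bDelta$. For screening it is enough to retain every pair for which they could be large. Under Condition \ref{c:design} there are few such pairs, and Algorithm \ref{alg} finds them. Define
\[
g_0(A)=\E\big[\chi_A\{Y-b'(\hat\theta)\}\big],\qquad g_k(A)=\E\big[\chi_A\,b^{(k+1)}(\hat\theta)\big]\quad(1\le k\le r).
\]
Let $t_0=n$, and let $t_k=N$ for $k\ge1$. To estimate a mean $\E W$ at size $t$, we query $\min\{W_+/\sqrt t,1\}$ and $\min\{W_-/\sqrt t,1\}$, and multiply the difference of the answers by $\sqrt t$.

\begin{algorithm}[ht]
\caption{Screening of order $r$}\label{alg}
\textbf{Require:} a main effects fit $\hat\bbeta$, a constant $C_0$ and a threshold $\eta$.

\textbf{Step 1:} For $0\le k\le r$ and $1\le|A|\le k+2$, obtain an estimate $\hat g_k(A)$ at size $t_k$. Set
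\[
\tilde g_k(A)=\big(|\hat g_k(A)|-\tau_k\big)_+,\qquad \tau_k=C_0\,t_k^{-1/2}\log p .
\]
\textbf{Step 2:} For each set $J$ of one or two features, compute
\[
w_J=\Big(\sum_{k=0}^r\ \sum_{A\supseteq J,\ |A|\le k+2}\tilde g_k(A)^2\Big)^{1/2}.
\]
\textbf{Step 3:} For $j=\{a,a'\}$, let $u_j=w_j+w_{\{a\}}w_{\{a'\}}$.

\textbf{Return} $\hat\I_\eta=\{j:u_j>\eta\}$.
\end{algorithm}

The algorithm makes $O(p^{r+2})$ queries, all chosen in advance. Only $O(p^2)$ of them involve the response. Its cost is $O(np^2)$ when $r=0$, as for \texttt{sprinter}, and $O(Np^{r+2})$ otherwise.

\section{Theoretical analysis}\label{sec:theory}
Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:upper} shows that their exponents are attained. All proofs are in the appendices.

\subsection{Lower bounds}\label{sec:lower}

\begin{thm}[Cost of screening]\label{thm:lower}
Assume Conditions \ref{c:family} and \ref{c:scale}. Consider any list size $m$ and any procedure for which one of the following holds:
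\begin{enumerate}
\item[S1.] its cost is at most $p^{r+2}$;
\item[S2.] $\nu<\nu^*$, and its cost is at most $p^K$ for some fixed $K$.
\end{enumerate}
Then there are an instance, a pair $j^\circ\in\A(\kappa)$ and an oracle such that
\begin{equation}\label{eq:fail}
\Prob\big[j^\circ\in\hat\I,\ |\hat\I|\le m\big]\le m/q+o(1).
\end{equation}
In this instance the features are centered and uncorrelated, and $\bbeta^M$ has at most $n^{1-2\rho}$ nonzero entries besides the intercept.
\end{thm}
\begin{proof}See Appendices \ref{app:hide} and \ref{app:lower}.\end{proof}

We outline the construction for $r\ge1$. Take $r$ blocks, each containing $s\asymp n^{1-2\rho}$ main effects $U_{li}$ and $s$ interactions $V_{li}$. Take one more interaction $Z=Z_{j^\circ}$. All of these use disjoint features. For small $\delta$ and $\lambda$, let
\begin{equation}\label{eq:example}
\theta^*=\alpha_0+\delta\sum_{l=1}^r\sum_{i=1}^s(U_{li}+V_{li}),\qquad
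f=1+\lambda Z\prod_{l=1}^r\sin\Big(s^{-1/2}\sum_{i=1}^s(U_{li}-V_{li})\Big).
\end{equation}
The response depends on the sums $U_{li}+V_{li}$, whereas $Z$ is tied to the differences. As a result, the two features in $Z$ are independent of $Y$ together with any $r-1$ other features. The main effects model, however, keeps the $U_{li}$ and drops the $V_{li}$. If $b^{(r+1)}(\alpha_0)\ne0$, its fitted mean is correlated with $Z$ through the $r$th term of its Taylor series, and this makes $Z$ a pure interaction.

We take $\delta$ just below $n^{-1/2}$, so that the blocks cannot be located from their effect on the response. What remains is a search over $(r+2)$-tuples of features. The analysis of this search uses the Fourier method of \citet{blum}. Hiding a direction behind vanishing low-order moments is an idea of \citet{dks}.

In \eqref{eq:example} the hidden pair is pure, but its coefficient in $\bgamma^*$ is zero. The next result shows that the difficulty persists when the target is the support of $\bgamma^*$.

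\begin{thm}[One true interaction]\label{thm:logit}
For logistic regression, the instance in Theorem \ref{thm:lower} can be chosen so that, in addition, $\gamma^*_{j^\circ}$ is the only nonzero entry of $\bgamma^*$ and $|\gamma^*_{j^\circ}|\ge n^{-\kappa}$.
\end{thm}
\begin{proof}See Appendix \ref{app:logit}.\end{proof}

\subsection{Selection consistency and the exact exponent}\label{sec:upper}

\begin{thm}[Selection consistency and list size]\label{thm:upper}
Assume Conditions \ref{c:family} and \ref{c:scale}, and let $\nu>\nu^*$. There are constants $C_0,c_0,C>0$ such that, with $\eta=c_0n^{-\kappa}$, the following hold for all large $n$ and every instance.
\begin{enumerate}
\item[S1.] For every oracle, Algorithm \ref{alg} satisfies $\A(\kappa)\subseteq\hat\I_\eta$ and $|\hat\I_\eta|\le Cn^{2\kappa}$.
\item[S2.] Suppose the queries are answered by averages over $n$ i.i.d.\ labeled and $N$ i.i.d.\ unlabeled observations, independent of $\hat\bbeta$. Then the same conclusions hold with probability at least $1-1/p$. The unlabeled observations may include the labeled ones.
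\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

Let $\mathcal C^*$ be the least cost of a procedure that, for every instance and oracle, returns with probability at least $2/3$ a list that contains $\A(\kappa)$ and has size at most $n/\log n$. This is the list size used by \citet{luyu}. Theorems \ref{thm:lower} and \ref{thm:upper} immediately give the following.

\begin{cor}\label{cor}
Assume Conditions \ref{c:family} and \ref{c:scale}, and $\log p/\log n\to\infty$. Then $\log\mathcal C^*/\log p$ tends to $r+2$ if $\nu>\nu^*$, and to infinity if $\nu<\nu^*$.
\end{cor}

Note that $\nu^*>1$ exactly when $\kappa>2\rho$. This is direct for $r\le1$, and for $r\ge2$ we have $\rho<1/4$ and $\nu^*>r(1-2\rho)>1$. The limiting exponents are therefore as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
&$\kappa<\rho$&$\rho<\kappa<2\rho$&$k\rho<\kappa<(k+1)\rho$, $k\ge2$\\ \hline
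Any family, $\nu=1$&2&3&$\infty$\\
Gaussian, $\nu>\nu^*$&2&3&3\\
Non-Gaussian, $\nu>\nu^*$&2&3&$k+2$\\ \hline
\end{tabular}
\end{center}
For example, with $\rho=0.1$ and $\kappa=0.45$, the linear model has cost exponent $3$ and $\nu^*=1.5$. Logistic and Poisson regression have cost exponent $6$ and $\nu^*=3.3$. The boundary $2\rho$ in the first row agrees with the second-order rate known for a single coefficient \citep{caiguo}.

\begin{remark}
The lower bounds extend to every larger class of instances, but they concern statistical query procedures only. Algorithms that combine different observations, for example through U-statistics or fast matrix multiplication, are outside the model and can beat its predictions by polynomial factors \citep{valiant,dudeja}. We do not claim a running time lower bound for them.
\end{remark}

\section{Conclusion}
We have determined the statistical query exponent of screening pure interactions for near-uniform binary designs and lasso-type main effects fits. In this setting the restriction $\kappa<\rho$ cannot be relaxed to any $\kappa>\rho$ at quadratic cost. Beyond it, with enough unlabeled data, the exponent is two plus the number of terms in \eqref{eq:taylor} that correct the frozen score and can exceed the signal. This number is bounded only for the Gaussian family.

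We have not treated integer $\kappa/\rho$ or $\nu=\nu^*$. The upper bound uses Condition \ref{c:design}, and the exponent may be larger for more strongly dependent designs. It would also be of interest to obtain an unbounded exponent for all algorithms under a hardness assumption for noisy sparse parities.

\appendix
\section*{Appendices}
Appendix \ref{app:main} proves the theorems, using two elementary lemmas from Appendix \ref{app:tech}. We write $\Eu$ for expectation under uniform features, and take $n$ sufficiently large throughout.

\section{Main proofs}\label{app:main}

\subsection{A criterion for hiding a pair}\label{app:hide}
Fix $\zeta>0$ with $(r+1)\zeta<\kappa-r\rho$. In case S2 of Theorem \ref{thm:lower}, also require $(r+2)\zeta<(\nu^*-\nu)/2$. Set
\[
s=\Big\lfloor\frac{n^{1-2\rho}}{r+1}\Big\rfloor,\qquad \epsilon=n^{-\rho-\zeta},\qquad \lambda=n^{-(\kappa-r\rho)+(r+1)\zeta}.
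\]
Then $\lambda\to0$, and
\begin{equation}\label{eq:params}
\lambda\epsilon^r=n^{-\kappa+\zeta},\qquad \epsilon s^{-1/2}\asymp n^{-1/2-\zeta},\qquad \lambda s^{-r/2}\asymp n^{-\nu^*/2+(r+1)\zeta}.
\end{equation}
For a given instance let $\mu_A(Y)=\E[\chi_A|Y]$. Norms and inner products of functions of $Y$ are those of $L^2$ under the marginal law of $Y$.

\begin{lem}\label{lem:hide}
Suppose that an instance has $\hat\bbeta$ supported on the intercept, and that $j^\circ\in\A(\kappa)$. Let $H\supseteq j^\circ$ be a set of at most $Cs$ features. Suppose that for every nonempty $A$ we have $\mu_A=\mu_A^{(1)}+\mu_A^{(2)}$, where both parts vanish unless $A\subseteq H$, and
\begin{enumerate}
\item[(H1)] $\E\mu^{(1)}_A(Y)=0$ and $\|\mu^{(1)}_A\|\le C\epsilon s^{-1/2}$;
\item[(H2)] $\|\mu^{(2)}_A\|\le C\lambda s^{-r/2}$, and $\mu_A^{(2)}=0$ unless $A\supseteq j^\circ$ and $|A|\ge r+2$.
\end{enumerate}
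Then, under S1 or S2 of Theorem \ref{thm:lower}, inequality \eqref{eq:fail} holds for some oracle after some permutation and sign change of the features.
\end{lem}

\begin{proof}
Draw a uniform permutation $\pi$ of $[p]$ and independent uniform signs $\sigma_a$. Let $P$ be the law obtained by placing $\sigma_aX_a$ in position $\pi(a)$. It is an instance with the same $\hat\bbeta$, and $\pi(j^\circ)$ is pure. Let $P_0$ be the law under which the features are uniform and independent of $Y$, and $Y$ keeps its marginal law. Thus $P_0$ does not depend on $(\pi,\sigma)$.

Fix a query $\phi=\sum_A\phi_A(Y)\chi_A$ of size $t$, and let $v=\Var_0(\phi)$. Then $\sum_{A\ne\emptyset}\|\phi_A\|^2\le v$. With $\sigma_A=\prod_{a\in A}\sigma_a$,
\[
\E_P\phi-\E_0\phi=D_1+D_2,\qquad D_i=\sum_{A\ne\emptyset}\sigma_A\langle\mu_A^{(i)},\phi_{\pi(A)}\rangle .
\]
The $\sigma_A$ are orthonormal, and $\pi(A)$ is a uniform set of size $|A|$. Consider any partial sum $D$ of $D_i$ that involves $n_k$ sets of size $k$, each with $\|\mu^{(i)}_A\|\le\omega$. Then
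\begin{equation}\label{eq:second}
\E_{\pi,\sigma}D^2\le\omega^2v\,\max_k\, n_k\Big/\binom pk .
\end{equation}

\emph{Small coefficients.} Suppose that all $\|\mu_A^{(i)}\|$ are at most $\omega=Ct^{-1/2}n^{-\zeta}$. We claim that, for each fixed $K'>0$,
\begin{equation}\label{eq:small}
\Prob\big[|D_i|>\sqrt{v/(64t)}\big]\le2p^{-K'}.
\end{equation}
The threshold equals $2x\omega\sqrt v$ with $x=cn^\zeta$. Since $|H|/p\le Cp^{-2\rho}$, there is a fixed integer $L$ with $(|H|/p)^L\le p^{-K'}$. By \eqref{eq:second} and Chebyshev's inequality, the part of $D_i$ with $|A|>L$ exceeds $x\omega\sqrt v$ in absolute value with probability at most $p^{-K'}$.

Given $\pi$, the remaining part is a polynomial in $\sigma$ of degree at most $L$, with $L^2$ norm at most $\omega\sqrt v$. Bonami's inequality \citep[Theorem 9.21]{odonnell} states that, for $M\ge2$, the $L^M$ norm of such a polynomial is at most $(M-1)^{L/2}$ times its $L^2$ norm. Take $M=K'\log p=n^{o(1)}$. This part then exceeds $x\omega\sqrt v$ in absolute value with probability at most $(M^{L/2}/x)^M\le e^{-M}=p^{-K'}$. This proves \eqref{eq:small}.

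By (H1) and \eqref{eq:params}, \eqref{eq:small} applies to $D_1$ for labeled queries. For unlabeled queries the $\phi_A$ are constants, so $D_1=0$. In case S2 we have $\lambda s^{-r/2}\le CN^{-1/2}n^{-\zeta}$, so \eqref{eq:small} also applies to $D_2$ for both kinds of query.

\emph{High-degree coefficients.} In case S1 we bound $D_2$ by counting. For $k\ge r+2$, since $|H|/p\le1/2$,
\[
\binom{|H|-2}{k-2}\Big/\binom pk\le\frac{2k^2}{p^2}\Big(\frac{|H|}p\Big)^{k-2}\le\frac{Cs^r}{p^{r+2}} .
\]
Hence (H2), \eqref{eq:second} and Chebyshev's inequality give
\begin{equation}\label{eq:high}
\Prob\big[|D_2|>\sqrt{v/(64t)}\big]\le C\lambda^2t\,p^{-(r+2)} .
\end{equation}

\emph{Valid answers.} Call $\phi$ \emph{quiet} if $|\E_P\phi-\E_0\phi|\le\sqrt{\Var_0(\phi)/(16t)}$. The function $\bar\phi=(\phi-\E_0\phi)^2$ is a query of the same kind, with $\E_0\bar\phi=v$ and $\Var_0(\bar\phi)\le v$. If $\phi$ and $\bar\phi$ are both quiet, then $\E_0\phi$ is a valid answer under $P$. Indeed, if $v\le16/t$, its error is at most $1/t$. If $v>16/t$, then $\E_P\bar\phi\ge15v/16$, so $\Var_P(\phi)\ge15v/16-v/(16t)\ge v/2$, and the error is again within \eqref{eq:tol}.

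\emph{Adaptivity.} Use the oracle that answers $\E_0\phi$ when this is valid and $\E_P\phi$ otherwise. Fix the random bits of the procedure, and run it with the answers $\E_0\phi$. This produces a sequence of queries and a list $\I_0$ that do not depend on $(\pi,\sigma)$. The actual run coincides with this one unless some $\phi$ or $\bar\phi$ in the sequence is not quiet.

In case S1 the sizes sum to at most $p^{r+2}$. By \eqref{eq:small} with $K'=r+3$ and \eqref{eq:high}, the runs differ with probability at most $C\lambda^2+C/p$. In case S2, \eqref{eq:small} with $K'=K+1$ bounds this probability by $C/p$. If $|\I_0|\le m$, then $\pi(j^\circ)\in\I_0$ with probability at most $m/q$. Averaging over the random bits shows that \eqref{eq:fail} holds on average over $(\pi,\sigma)$, and hence for some $(\pi,\sigma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We construct an instance that satisfies the hypotheses of Lemma \ref{lem:hide}. Write $Z=Z_{j^\circ}$.

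\emph{The case $r=0$.} Take uniform features, $\theta^*=\lambda Z$ and $H=j^\circ$. Then $\bbeta^M$ consists of an intercept in $[-\lambda,\lambda]$, and we let $\hat\bbeta=\bbeta^M$. Conditions \ref{c:design} and \ref{c:fit} hold, and $\psi_{j^\circ}=\{b'(\lambda)-b'(-\lambda)\}/2\ge c\lambda\ge n^{-\kappa}$. Among nonempty sets only $j^\circ$ has $\mu_A\ne0$, and $\|\mu_{j^\circ}\|\le C\lambda$ by Lemma \ref{lem:sign}. Take $\mu^{(1)}_A=0$ and $\mu^{(2)}_A=\mu_A$.

\emph{The construction for $r\ge1$.} The function $b$ is real analytic. By the theorem of \citet{marc}, a distribution whose cumulant function is a polynomial is Gaussian. Hence, in both cases of \eqref{eq:r}, there is $\alpha_0\in[-1,1]$ with $b^{(r+1)}(\alpha_0)\ne0$.

Let $H$ consist of $j^\circ$ and $rs$ disjoint triples of features $(U_{li},V'_{li},V''_{li})$. Put $V_{li}=V'_{li}V''_{li}$, and use \eqref{eq:example} with $\delta=\epsilon/\sqrt{rs}$. Write $G=\prod_lG_l$ for the product of sines there, and let
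\[
S_l=s^{-1/2}\sum_iU_{li},\qquad S=r^{-1/2}\sum_lS_l,\qquad T=(rs)^{-1/2}\sum_{l,i}V_{li}.
\]
Thus $f=1+\lambda ZG$ and $\theta^*=\alpha_0+\epsilon S+\epsilon T$. The features outside $j^\circ$ are jointly uniform. Since $\Eu G=0$, all features are centered and uncorrelated.

\emph{The main effects fit.} Consider the convex function
\[
F(\alpha,x)=\E[b(\alpha+xS)-Y(\alpha+xS)].
\]
Its gradient at $(\alpha_0,\epsilon)$ is $\E[(1,S)\{b'(\alpha_0+\epsilon S)-b'(\theta^*)\}]$. This is $O(\epsilon^2)$ by Taylor's theorem and Lemma \ref{lem:mom}, because $T$ is centered and independent of $S$. By the same lemma, the Hessian of $F$ is at least $cI$ within unit distance of $(\alpha_0,\epsilon)$. So $F$ has a minimizer
\begin{equation}\label{eq:min}
(\alpha_1,\epsilon_1)=(\alpha_0,\epsilon)+o(\epsilon).
\end{equation}
The predictor $\alpha_1+\epsilon_1S$ satisfies all $p+1$ score equations. The intercept score is zero. The scores of the $U_{li}$ are equal by symmetry and sum to zero. Every other score vanishes, by changing the signs of both features of $Z$, of both features of some $V_{li}$, or of one feature outside $H$. Strict convexity gives $\X^T\bbeta^M=\alpha_1+\epsilon_1S$.

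Take $\hat\bbeta=(\alpha_1,0,\ldots,0)$. Then $\|\bDelta\|_2=\epsilon_1\le n^{-\rho}$ and $\|\bDelta\|_1=\epsilon_1\sqrt{rs}\le n^{1/2-2\rho}$. Also $|f-1|\le\lambda$, $\|\bbeta^M\|_2\le2$ and $\E Y^2\to b''(\alpha_0)+b'(\alpha_0)^2$. Thus Conditions \ref{c:design} and \ref{c:fit} hold.

\emph{Verification of (H1) and (H2).} By sign changes, $\mu_A=0$ if $A\not\subseteq H$ or $|A\cap j^\circ|=1$. Assign $\mu_A$ to $\mu_A^{(1)}$ when $A\cap j^\circ=\emptyset$, and to $\mu^{(2)}_A$ when $A\supseteq j^\circ$.

In the first case $\E\chi_A=0$. Pick $a\in A$ and condition on all features outside $j^\circ\cup\{a\}$. Then $\chi_A$ is a fair sign, and its two values give natural parameters that differ by $2\delta$. Jensen's inequality and Lemmas \ref{lem:sign} and \ref{lem:mom} give $\|\mu_A\|\le C\delta$. This is (H1).

In the second case write $A=j^\circ\cup A'$ with $A'\cap j^\circ=\emptyset$. The conditional mean of $Z$ given $Y$ and the features outside $j^\circ$ is $\lambda G$, so $\mu_A=\lambda\E[\chi_{A'}G|Y]$. Condition further on all $V'_{li}$ and all sums $U_{li}+V_{li}$, which determine $\theta^*$. Call $(l,i)$ \emph{free} if its sum is zero. Given this information and $Y$, the free $U_{li}$ are independent fair signs, and
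\[
G_l=\sin\Big(2s^{-1/2}\sum_{i:\,(l,i)\text{ free}}U_{li}\Big).
\]
Up to a known sign, $\chi_{A'}$ is a product of free $U_{li}$ from triples that meet $A'$. For independent fair signs $\xi_1,\ldots,\xi_h$ and $I\subseteq[h]$,
\begin{equation}\label{eq:sine}
\E\Big[\sin\Big(x\sum_{i=1}^h\xi_i\Big)\prod_{i\in I}\xi_i\Big]=\mathrm{Im}\big\{(\sqrt{-1}\,\sin x)^{|I|}(\cos x)^{h-|I|}\big\}.
\end{equation}
This is zero for $I=\emptyset$, and at most $|x|$ in absolute value otherwise. Multiplying over blocks gives $|\mu_A|\le\lambda(2s^{-1/2})^r$, and $\mu_A=0$ unless $A'$ meets all $r$ blocks. This is (H2). In particular $\mu_{j^\circ}=0$, so $\E[ZY]=0$.

\emph{The pair is pure.} The blocks are independent under $\Eu$, and $\Eu G_l=0$. Hence $\Eu[GS^k]=0$ for $k<r$, and $\Eu[GS^r]=r!\,r^{-r/2}\varrho^r$, where \eqref{eq:sine} gives
\[
\varrho=\Eu[G_1S_1]=\sqrt s\,\sin(s^{-1/2})\cos^{2s-1}(s^{-1/2})\to e^{-1}.
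\]
By Taylor's theorem and Lemma \ref{lem:mom}, uniformly in $|\alpha|\le2$ and $|x|\le1$,
\begin{equation}\label{eq:signal}
\Eu[G\,b'(\alpha+xS)]=b^{(r+1)}(\alpha)\,r^{-r/2}\varrho^r x^r+O(|x|^{r+1}).
\end{equation}
Together with \eqref{eq:min} and \eqref{eq:params}, this yields
\[
|\psi_{j^\circ}|=\lambda\big|\Eu[G\,b'(\alpha_1+\epsilon_1S)]\big|\ge c\lambda\epsilon^r\ge n^{-\kappa}.
\]
Lemma \ref{lem:hide} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:logit}}\label{app:logit}
For $r=0$ the instance above already has the required form. Let $r\ge1$. Keep $Z$, $\alpha_0$ and the $U_{li}$, remove the other features from $H$, and set
\[
G=\prod_{l=1}^r\sin S_l,\qquad f=1+\lambda ZG,\qquad \theta^*=\alpha_0+\epsilon S+\gamma Z .
\]
The features are again centered and uncorrelated. Equation \eqref{eq:signal} still holds, now with $\varrho=\sqrt s\sin(s^{-1/2})\cos^{s-1}(s^{-1/2})\to e^{-1/2}$.

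\emph{Choice of $\gamma$.} As a function of $\gamma$, $\E[ZY]$ has derivative $\E b''(\theta^*)\in[c,1/4]$ on $[-1,1]$. By \eqref{eq:signal}, its absolute value at $\gamma=0$ is of exact order $\lambda\epsilon^r$. We can therefore choose $\gamma$ so that
\[
\E[ZY]=0,\qquad |\gamma|\asymp\lambda\epsilon^r=n^{-\kappa+\zeta}.
\]
In particular $n^{-\kappa}\le|\gamma|=o(\epsilon)$.

\emph{The main effects fit and purity.} The gradient of $F$ at $(\alpha_0,\epsilon)$ is now $O(|\gamma|)=o(\epsilon)$. As before, $\theta^M:=\X^T\bbeta^M=\alpha_1+\epsilon_1S$ satisfies \eqref{eq:min}, and $\hat\bbeta=(\alpha_1,0,\ldots,0)$ gives an instance. The difference $\theta^*-\theta^M$ is $\gamma Z$ plus a combination of main effects. The score equations and Lemma \ref{lem:mom}, applied to the signs $U_{li}$ and $Z$, give
\[
\gamma\psi_{j^\circ}=\E\big[(\theta^*-\theta^M)\{b'(\theta^*)-b'(\theta^M)\}\big]\ge c\gamma^2 .
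\]
Hence $j^\circ\in\A(\kappa)$.

\emph{Verification of (H1) and (H2).} Since $Y$ is binary, we may take
\[
\mu_A^{(2)}=\E\chi_A,\qquad \mu_A^{(1)}=\Cov(\chi_A,Y)\,\frac{Y-\E Y}{\Var(Y)}.
\]
Both vanish unless $A\subseteq H$. For nonempty $A$, $\E\chi_A$ equals $\lambda\Eu[\chi_{A\setminus j^\circ}G]$ if $A\supseteq j^\circ$, and zero otherwise. So (H2) follows from \eqref{eq:sine}.

Since $\Var(Y)\ge c$, (H1) reduces to $|\Cov(\chi_A,Y)|\le C\epsilon s^{-1/2}$. For $A\subseteq j^\circ$ the covariance is zero, by symmetry and the choice of $\gamma$. Otherwise $A$ contains some feature $U_{li}$. Write
\[
\Cov(\chi_A,Y)=\Eu\big[\chi_A\,f\,\{b'(\theta^*)-\E Y\}\big].
\]
Changing the sign of that feature reverses $\chi_A$, changes $f$ by at most $2s^{-1/2}$, and changes $b'(\theta^*)$ by at most $\epsilon s^{-1/2}$. Moreover $f\le2$ and $\Eu|b'(\theta^*)-\E Y|\le C\epsilon$. Averaging over the two signs gives the required bound, and Lemma \ref{lem:hide} applies. \qed

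\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\emph{Accuracy of Step 1.} Each $g_k(A)$ is the mean of a variable $W$ with $\E W^2\le C$, by Condition \ref{c:design} and Lemma \ref{lem:mom}. Truncation at $\pm\sqrt t$ changes this mean by at most $C/\sqrt t$. The two queries have variance at most $C/t$, so the oracle adds an error of at most $C/\sqrt t$ after rescaling. For sample averages, Bernstein's inequality bounds the additional error by $Ct^{-1/2}\log p$, except with probability $2p^{-(r+4)}$. There are $O(p^{r+2})$ estimates. So, for large $C_0$, always in S1 and with probability at least $1-1/p$ in S2, all of them satisfy $|\hat g_k(A)-g_k(A)|\le\tau_k$. On this event,
\begin{equation}\label{eq:soft}
\tilde g_k(A)\le|g_k(A)|\le\tilde g_k(A)+2\tau_k .
\end{equation}

\emph{List size.} For $k\ge1$, the $g_k(A)$ are the Fourier coefficients of $f\,b^{(k+1)}(\hat\theta)$ under the uniform distribution. For $k=0$ they are those of $f\,\E[Y-b'(\hat\theta)|\X]$. Parseval's identity gives
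\begin{equation}\label{eq:parseval}
\sum_{A\subseteq[p]}g_k(A)^2\le C\qquad(0\le k\le r).
\end{equation}
Each set $A$ in Step 2 contains at most $(r+2)^2$ sets $J$, so $\sum_Jw_J^2\le C$. It follows that
\[
\sum_ju_j^2\le2\sum_jw_j^2+2\Big(\sum_aw_{\{a\}}^2\Big)^2\le C,\qquad |\hat\I_\eta|\le C\eta^{-2}.
\]

\emph{The expansion.} Let $R_n=0$ if the family is Gaussian and $r=1$, and $R_n=n^{-(r+1)\rho}$ otherwise. Put
\[
\xi_n=R_n+\tau_0+\sum_{k=1}^r\tau_k\,n^{k(1/2-2\rho)} .
\]
The inequality $\nu>2\kappa+k(1-4\rho)$ holds for $k=0$ and $k=r$, and hence for all $k$ in between. Together with \eqref{eq:r} and $\kappa<1/2$, this shows that $\xi_n=o(n^{-\kappa})$. It now suffices to prove that, for every pair $j$,
\begin{equation}\label{eq:envelope}
|\psi_j|\le C(u_j+\xi_n),
\end{equation}
since then a small $c_0$ ensures $\A(\kappa)\subseteq\hat\I_\eta$. For $r=0$, \eqref{eq:envelope} follows from \eqref{eq:taylor} and \eqref{eq:soft}. Assume $r\ge1$.

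Write $(\X^T\bDelta)^k=\sum_{|A|\le k}d_k(A)\chi_A$. For $|J|\le\min\{2,k\}$, including $J=\emptyset$,
\begin{equation}\label{eq:coef}
\sum_A|d_k(A)|\le\|\bDelta\|_1^k,\qquad
\Big(\sum_{A\supseteq J}d_k(A)^2\Big)^{1/2}\le C\|\bDelta\|_2^{k-|J|}\prod_{a\in J}|\Delta_a| .
\end{equation}
The first bound follows by expanding the power. For the second, let $\partial_a$ denote half the difference between the values at $X_a=1$ and $X_a=-1$. The left side is the $L^2$ norm under $\Eu$ of $(\prod_{a\in J}\partial_a)(\X^T\bDelta)^k$. By the mean value theorem, this function is at most $k^2(|\X^T\bDelta|+4\|\bDelta\|_2)^{k-|J|}\prod_{a\in J}|\Delta_a|$ in absolute value, and Lemma \ref{lem:mom} applies.

Extend the definition \eqref{eq:pure} of $\psi_J$ to singletons, for which $\psi_{\{a\}}=0$ by the score equations. For $|J|\in\{1,2\}$, the expansion \eqref{eq:taylor} reads
\begin{equation}\label{eq:exp}
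\psi_J=g_0(J)-\sum_{k=1}^r\frac1{k!}\sum_{|A|\le k}d_k(A)\,g_k(A\triangle J)+O(R_n).
\end{equation}
We bound its terms using \eqref{eq:soft}, \eqref{eq:parseval}, \eqref{eq:coef} and the Cauchy--Schwarz inequality, noting that $A\mapsto A\triangle J$ is injective. First, $|g_0(J)|\le w_J+2\tau_0$. The terms with $A\cap J=\emptyset$ have $A\triangle J\supseteq J$, so they contribute at most
\[
Cw_J+2\sum_{k=1}^r\tau_k\|\bDelta\|_1^k\le C(w_J+\xi_n).
\]

\emph{Singletons.} Let $J=\{a\}$. Among the terms with $a\in A$, the one with $k=1$ equals $\Delta_a\E b''(\hat\theta)$, and $\E b''(\hat\theta)\ge c$. Those with $k\ge2$ total at most $Cn^{-\rho}|\Delta_a|$. Since $\psi_{\{a\}}=0$, we obtain
\begin{equation}\label{eq:coord}
|\Delta_a|\le C(w_{\{a\}}+\xi_n).
\end{equation}

\emph{Pairs.} Let $J=j=\{a,a'\}$. If $A\cap j=\{a\}$, then $a'\in A\triangle j$, so these terms contribute at most $C(|\Delta_a|w_{\{a'\}}+\xi_n)$. The case $A\cap j=\{a'\}$ is symmetric. The terms with $A\supseteq j$ contribute at most $C|\Delta_a\Delta_{a'}|$. Therefore
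\[
|\psi_j|\le C\big(w_j+|\Delta_a|w_{\{a'\}}+|\Delta_{a'}|w_{\{a\}}+|\Delta_a\Delta_{a'}|+\xi_n\big).
\]
Substituting \eqref{eq:coord}, and using $w_{\{a\}}\le C$ and $\xi_n\le1$, gives \eqref{eq:envelope}. \qed

\section{Technical lemmas}\label{app:tech}

\begin{lem}\label{lem:mom}
Assume Condition \ref{c:family}, and fix $K,M,k\ge1$. Let $\W=(1,W_1,\ldots,W_h)$, where the $W_i$ are signs whose joint density with respect to the uniform distribution lies in $[B^{-1},B]$. For $\|\bbeta\|_2,\|\bbeta'\|_2\le K$, let $\Lambda=|\W^T\bbeta|+|\W^T\bbeta'|$. Then for every $\bm v$, with constants independent of $h$,
\[
\E|\W^T\bm v|^M\le C\|\bm v\|_2^M,\qquad
\E\sup_{|x|\le\Lambda}|b^{(k)}(x)|^M\le C,\qquad
\E\Big[(\W^T\bm v)^2\inf_{|x|\le\Lambda}b''(x)\Big]\ge c\|\bm v\|_2^2 .
\]
\end{lem}
\begin{proof}
Comparison with independent signs gives $\E\exp(x\W^T\bm v)\le B\exp(|x|\|\bm v\|_2+x^2\|\bm v\|_2^2/2)$ for all $x$. This and Condition \ref{c:family} imply the first two bounds. Next, $\E(\W^T\bm v)^2\ge\|\bm v\|_2^2/B$. By the Cauchy--Schwarz and Markov inequalities, the event $\{\Lambda>x_0\}$ contributes at most $C\|\bm v\|_2^2/x_0$ to this expectation. Choose $x_0$ so that this is at most $\|\bm v\|_2^2/(2B)$. The third bound follows with $c=\min_{|x|\le x_0}b''(x)/(2B)$.
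\end{proof}

\begin{lem}\label{lem:sign}
Let $\xi$ be a fair sign independent of a $\sigma$-field $\mathcal G$, let $\vartheta$ be $\mathcal G$-measurable, and let $\delta>0$. If $Y$ has natural parameter $\vartheta+\delta\xi$ given $(\mathcal G,\xi)$, then
\[
\E\big[\E(\xi|Y,\mathcal G)^2\big]\le\frac\delta2\,\E\big[b'(\vartheta+\delta)-b'(\vartheta-\delta)\big].
\]
\end{lem}
\begin{proof}
Condition on $\mathcal G$, and let $f_\pm$ be the response densities with parameters $\vartheta\pm\delta$. The logarithmic mean of two positive numbers is at most their arithmetic mean. Hence
\[
\E\big[\E(\xi|Y,\mathcal G)^2\,\big|\,\mathcal G\big]=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\frac14\int(f_+-f_-)\log\frac{f_+}{f_-}=\frac\delta2\{b'(\vartheta+\delta)-b'(\vartheta-\delta)\}.
\]
Taking expectations completes the proof.
\end{proof}

\end{document}
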